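# On the Computational Efficiency of Branch-and-Bound Algorithms with Dominance Tests and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $T(A)$ of partial problems terminated by a branch-and-bound algorithm $A$ on problems with independent random constraints. The algorithm chooses its decompositions adaptively and uses both the lower bound test and the dominance test. It is restricted by one parameter $s$. Its partial problems and dominance maps come from families of size $2^s$ fixed in advance, and each implication used in a test rests on at most $s$ constraints or stored partial problems.

For every polynomial $s=n^b$ and every $\varepsilon>0$, we give random problems, with $n$ variables and a larger polynomial number of constraints, on which the following hold with probability tending to one. Without stored partial problems, $T(A)\ge(2-\varepsilon)^n$ for set covering. With any number of stored partial assignments, $T(A)\ge(4/3-\varepsilon)^n$ for random clauses. With any number of stored affine subspaces, $T(A)\ge q^{(1-\varepsilon)n}$ for linear incongruences modulo a polynomially large prime $q$. One consequence is a lower bound of $(3/2-\varepsilon)^n$ for substitution redundancy proofs without new variables or deletion.

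## 1. Introduction

A branch-and-bound algorithm splits a minimization problem into partial problems until each of them can be discarded. The lower bound test discards a partial problem that cannot improve on the incumbent. The dominance test discards one whose solutions can be replaced by others that are no worse. Many algorithms also store excluded partial problems and use them in later tests. We measure the work of an algorithm $A$ by the number $T(A)$ of partial problems it terminates.

Ibaraki [14, Theorem 4.1] showed that the mean tree size grows exponentially if only the lower bound test is used. He fixed the branching structure in advance, and assumed that the test fails with probability bounded away from zero at exponentially many of its nodes. This is an assumption on the algorithm, to be checked anew for each bounding function. He proposed the dominance test as a way to escape the exponential growth.

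Later work removed such assumptions for particular classes of algorithms. Chvátal [7, 8] obtained exponential bounds on random graphs and knapsacks, for branching on variables with specified bounding and dominance rules. Worst-case bounds for models that combine variable fixing with dynamic programming appear in [1, 16]. For linear disjunctions and linear programming bounds, without dominance, Dey, Dubey and Molinaro [11] gave exponential bounds on problems with exponentially many constraints. Gläser and Pfetsch [13] obtained $2^{n^{\Omega(1)}}$ in that model for random clauses of logarithmic length. The work closest to ours is that of de Rezende, Engström, Ghannane and Risse [10]. In the language of proof systems, they allow an arbitrary family of partial problems of bounded size and prove a superpolynomial bound on random clique formulas. Their model has neither dominance nor reuse of partial problems.

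Our first aim is to include the dominance test and to obtain the optimal growth rate. The probabilistic assumptions of Theorem 4.1 concern the problem alone, chiefly the chance that one or two given points violate a random constraint. Its conclusion holds simultaneously for all algorithms that draw on given families of bounded size and whose tests have short certificates. For random set covering it gives $T(A)\ge(2-\varepsilon)^n$, whereas complete enumeration needs $2^n$.

Our second aim is to allow unlimited memory. Section 5 treats stored partial assignments. For resolution, the simplest system of this kind, Beck and Impagliazzo [4] obtained the base $3/2-\varepsilon$. We reach the same base when substitution redundancy, a strong form of dominance, is also available. Exponential bounds were known for weaker redundancy rules [6, 17], but we know of no earlier superpolynomial bound for this one. Section 6 treats stored affine subspaces over a large prime field and again obtains the optimal exponent. For recent lower bounds with small moduli and without dominance, see [5, 9].

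The results have two limitations. First, the parameter $s$ is a small power of the number of constraints, whereas in [10] it may be close to the size of the instance. Second, general linear inequalities cannot be stored without limit, so the trees of unrestricted height in [13] are not covered.

The union bound over all admissible partial problems is taken from [10]. We also use the balancing of trees, as in [15], a closure operation in the spirit of [2], random restrictions [3], and the polynomial method of Dvir [12].

## 2. Branch-and-Bound Algorithms of Bounded Complexity

Let $X$ be a finite set with a real cost function $c$. The problem $P_0$ is to minimize $c(x)$ subject to $x\notin B_i$ for $i=1,\dots,m$. Thus $B_i\subseteq X$ is the set of points that *violate* constraint $i$. The optimal value is $f(P_0)$, which is $\infty$ if $P_0$ is infeasible. We keep $X$ and $c$ fixed and let $B_1,\dots,B_m$ be independent copies of a random set $B$.

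Write $B(K)=\bigcup_{i\in K}B_i$. A subset of $B(K)$ is said to be *covered* by the constraints in $K$. A partial problem is identified with a subset $P$ of $X$, and we put
$$P^\circ=\{x\in P: c(x)<f(P_0)\}.$$
The symbol $\log$ denotes the binary logarithm.

Before the constraints are drawn, fix a family $\mathcal P$ of at most $2^s$ subsets of $X$ and a family $\Phi$ of at most $2^s$ maps $X\to X$. These families are arbitrary. Statements about "every algorithm" refer to the chosen families.

An algorithm $A$ *of complexity $s$* works in rounds $t=1,\dots,N$. In round $t$ it builds a finite binary tree whose nodes are labelled by members of $\mathcal P$. Each decomposed node is contained in the union of its two sons. The root is denoted by $G_t$, and $G_N=X$. The earlier roots are the *stored* partial problems. A *certificate* in round $t$ is a union of at most $s$ of the sets
$$B_1,\dots,B_m,\ G_1,\dots,G_{t-1}.$$
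Every leaf $P$ must be terminated by one of two tests.

**(L) Lower bound test.** The set $P^\circ$ is contained in a certificate.

**(D) Dominance test.** Some $\varphi\in\Phi$ satisfies $\varphi(x)\ne x$ and $c(\varphi(x))\le c(x)$ for all $x\in P^\circ$. Moreover, for each $i$, the set $\{x\in P^\circ:\varphi(x)\in B_i\}$ is contained in a certificate, which may depend on $i$.

Let $T_t$ be the number of leaves in round $t$, and let $T(A)=\sum_tT_t$. If $N=1$, then $T(A)-1$ is the number of decomposed partial problems, the measure used in [14]. All choices made by $A$ may depend on the whole instance and may take unlimited time. The height of the trees and the search order are unrestricted.

The model contains the usual devices, as follows.

*Decompositions.* Any partial problem described by fewer than $s$ bits in a fixed encoding is allowed. Linear inequalities define $2^{O(n^2)}$ subsets of $\{0,1\}^n$. Hence $s=O(hn^2)$ allows $h$ arbitrary linear branching conditions or cuts at each node. A decomposition into $d$ sons can be made binary at the price of replacing $s$ by $ds$.

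*Lower bounds.* Let $\psi:X\to\mathbb R^d$, and let $\hat c$ be convex with $\hat c(\psi(x))\le c(x)$. Suppose that the bound for $P$ is the infimum of $\hat c$ over an intersection of convex sets. One of these contains $\psi(P)$, and there is one containing $\psi(P\setminus S)$ for each constraint or stored set $S$. If the bound reaches the incumbent value, these sets have no common point with $\{\hat c<f(P_0)\}$. By Helly's theorem, at most $d+1$ of the sets already have empty intersection, so (L) holds for $s\ge d+1$. Linear programming and all fixed levels of the Sherali–Adams and Lasserre hierarchies are therefore included with polynomial $s$.

*Dominance.* Suppose that $P$ fixes some variables, and that another assignment to them costs no more and leaves at least as much slack in every constraint. Let $\varphi$ substitute the second assignment for the first. Then (D) holds with certificate $B_i$ for constraint $i$. This is the dominance of dynamic programming. A symmetry of the instance that moves every point of $P$ is another example. Note that a single application of (D) involves all $m$ constraints. We do not forbid cyclic dominance, which only strengthens the lower bounds.

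Some restriction on $s$ is necessary, since for $s\ge m$ the root is terminated by (L).

## 3. A Lower Bound for a Single Tree

Fix $\Omega\subseteq X$ with $|\Omega|\ge2$. Let $s\ge100$ be an integer with $2^s>m$, and let $M\ge1$. We make three assumptions.

(I) $m\Pr[x\in B]\le s$ for every $x\in\Omega$.

(II) $m\Pr[y\in B,\ x\notin B]\ge3\ln|\Omega|$ for all distinct $x,y\in\Omega$.

(III) For every $x\in\Omega$, all but at most $M$ points $y\in\Omega$ satisfy $m\Pr[x,y\in B]\le s^{-13}$.

By (I) and (II), $s\ge3\ln|\Omega|$. Hence $2^s\ge|\Omega|^2$ and $\log_{3/2}|\Omega|<s$. In this section every subset of $X$, including each $B_i$, is replaced by its intersection with $\Omega$. Put
$$M_1=s^{14}M,\qquad \mu=4mM_1 .$$

A set $U$ is *large* if $|U|\ge M_1$. Constraint $j$ is *heavy* for $U$ if $U$ is large and $|B_j\cap U|\ge s^{-4}|U|$. A large set with no heavy constraint is *clean*. For a fixed large $U$, assumptions (I) and (III) give
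$$m\,\mathbb E|B\cap U|^2\le s^{-13}|U|^2+sM|U|\le2s^{-13}|U|^2 .$$
By Markov's inequality, for every fixed $U$ and $j$,
$$\Pr[\,j\text{ is heavy for }U\,]\le 2s^{-5}/m. \tag{3.1}$$

A *descent* is a sequence $Q_0,\dots,Q_h$ with $h<s$ and $Q_0\in\mathcal P$, in which each later $Q_l$ equals $Q_{l-1}\cap S$ or $Q_{l-1}\setminus S$ for some $S\in\mathcal P$. There are at most $2^{2s^2}$ descents. A *chain* for a descent is a sequence of indices $j_1,j_2,\dots$ in which each $j_t$ is heavy for $Q_l\setminus B(\{j_1,\dots,j_{t-1}\})$ for some level $l\le h$. The indices of a chain are necessarily distinct.

**Lemma 3.1.** With probability at least $1-1/|\Omega|$, every chain has length less than $s^2$.

*Proof:* Fix a descent, a sequence of $s^2$ distinct indices, and a level for each index. Reveal these constraints in order. By (3.1), they form a chain with these levels with probability at most $(2s^{-5}/m)^{s^2}$. There are at most $2^{2s^2}(ms)^{s^2}$ choices. The total probability is at most $(8s^{-4})^{s^2}\le2^{-s}$. □

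A *cell* is a set $Q_h\setminus B(H)$, where $Q_h$ ends a descent and $|H|<s^2$. A set $Z\subseteq\Omega$ is *dominated* if there is $\varphi\in\Phi$ with two properties:

- $\varphi(x)\in\Omega\setminus\{x\}$ for all $x\in Z$;
- for each $i$, the set $\{x\in Z:\varphi(x)\in B_i\}$ is covered by at most $s$ constraints.

Subsets of a dominated set are dominated. In the next lemma, neither $Z$ nor the list of $m$ covers has a short description, so a union bound over them is not available. We use a weighted count that depends on neither.

**Lemma 3.2.** With probability at least $1-3/|\Omega|$, no clean cell $V$ has a dominated subset $Z$ with $|Z|\ge|V|/3+mM_1$.

*Proof:* Each of the following two statements fails with probability at most $1/|\Omega|$.

(a) For all distinct $x,y\in\Omega$, some constraint is violated by $y$ and not by $x$.

(b) No point of $\Omega$ violates more than $6s$ constraints.

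For (a), a given pair fails with probability at most $|\Omega|^{-3}$, by (II). For (b), a given point fails with probability at most $s^{6s}/(6s)!\le2^{-6s}$, by (I).

Fix $Q_h$, $H$ and $\varphi$, and let $V=Q_h\setminus B(H)$. Define
$$U_i=\{x\in V:\varphi(x)\in B_i,\ x\notin B_i\}.$$
Let $w(i,j)=|U_i|/|V|$ if $j$ is heavy for $U_i$, and $w(i,j)=0$ otherwise. With $r=s^3$, put
$$Y=\sum\ \prod_{t=1}^r w(i_t,j_t).$$
The sum runs over all sequences $i_1,j_1,\dots,i_r,j_r$ with $j_t\notin F_t\cup\{i_t\}$ for every $t$, where
$$F_t=H\cup\{i_1,j_1,\dots,i_{t-1},j_{t-1}\}.$$
Note that $|F_t|+s\le3s^3$.

We first bound $\mathbb EY$. Fix the first $t-1$ pairs and condition on the constraints in $F_t$. This determines $V$ and the first $t-1$ factors, and we may suppose $V\neq\emptyset$. The conditional mean of $|U_i|/|V|$ is at most $1$ for $i\in F_t$. For $i\notin F_t$ it is at most $s/m$, by (I). An admissible $B_j$ is independent of the constraints in $F_t\cup\{i\}$, which determine $U_i$. By (3.1), the conditional mean of the sum of $w(i,j)$ over all admissible next pairs is therefore at most
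$$2s^{-5}(|F_t|+s)\le6s^{-2}.$$
Induction on $t$ gives $\mathbb EY\le(6s^{-2})^r$, so $\Pr[Y\ge4^{-r}]\le(24s^{-2})^r$. The number of triples $(Q_h,H,\varphi)$ is at most $2^{2s^2}(m+1)^{s^2}2^s\le4^r$. Hence the following fails with probability at most $(96s^{-2})^r\le1/|\Omega|$.

(c) $Y<4^{-r}$ for every triple $(Q_h,H,\varphi)$.

Now assume (a)–(c). Suppose that $V$ is clean, and that $Z\subseteq V$ is dominated by means of $\varphi$ and has the stated size. Let $F$ be any set of at most $3s^3$ indices, and put $Z'=Z\setminus B(F)$. Since $V$ is clean, $|Z'|\ge|Z|-3|V|/s$. By (a), every point of $Z'$ lies in some $U_i$.

Call $i$ *useful* if some $j\notin F$ is heavy for $U_i$. Such a $j$ differs from $i$, because $U_i\cap B_i=\emptyset$. The set $Z'\cap U_i$ is covered by at most $s$ constraints outside $F$. So if $i$ is not useful, either $|U_i|<M_1$ or $|Z'\cap U_i|\le s^{-3}|U_i|$. By (b), $\sum_i|U_i|\le6s|V|$. It follows that
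$$\sum_{i\text{ useful}}|U_i|\ \ge\ |Z|-\frac{3|V|}{s}-mM_1-\frac{6|V|}{s^2}\ \ge\ \frac{|V|}4 .$$
Taking $F=F_t$, we see that after any admissible initial sequence the admissible next pairs have total weight at least $1/4$. Thus $Y\ge4^{-r}$, contrary to (c). □

Consider a binary tree with nodes in $\mathcal P$, in which each inner node is contained in the union of its sons. We say that it *settles* $Z\subseteq\Omega$ if its root contains $Z$ and, for every leaf $P$, the set $P\cap Z$ is dominated or is covered by at most $s$ constraints.

**Theorem 3.3.** Under (I)–(III), the following holds with probability at least $1-4/|\Omega|$, simultaneously for all choices. Let $Q_0\in\mathcal P$, and let $H_0$ be a possibly empty chain for the descent consisting of $Q_0$ alone. Suppose that $V_0=Q_0\setminus B(H_0)$ is clean. If $Z\subseteq V_0$ and $|Z|\ge\frac34|V_0|$, then every tree that settles $Z$ has more than $|V_0|/\mu$ leaves.

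*Proof:* Assume the conclusions of the two lemmas, and suppose that a tree with at most $|V_0|/\mu$ leaves settles $Z$.

We maintain a node $u$ and a set $\mathcal E$ of excluded nodes. Let $L$ be the set of leaves that descend from $u$ and from no node of $\mathcal E$, where a node counts as its own descendant. This set will always be nonempty. After $h$ steps we also have a descent $Q_0,\dots,Q_h$ and a chain $H_h$ for it, with these properties:

- $Q_h\cap Z$ lies in $u$ and meets no node of $\mathcal E$;
- the cell $V_h=Q_h\setminus B(H_h)$ is clean, and
$$|V_h\cap Z|-\Bigl(\frac12-\frac{2h}{s^2}\Bigr)|V_h|\ \ge\ mM_1|L| . \tag{3.2}$$

They hold for $h=0$, with $u$ the root and $\mathcal E$ empty.

Suppose $|L|\ge2$. Move down from $u$, always to a son with the most leaves of $L$ below it, until a node $v$ has at most $2|L|/3$ of them. Then $v$ has more than $|L|/3$ of them. Consider two continuations:

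- put $Q_{h+1}=Q_h\cap v$ and replace $u$ by $v$;
- put $Q_{h+1}=Q_h\setminus v$ and add $v$ to $\mathcal E$.

They split $L$ into two nonempty parts of size at most $2|L|/3$. In particular $h+1\le\log_{3/2}|\Omega|<s$, so both give descents.

In each continuation separately, extend the current chain $H$ by a constraint heavy for $Q_{h+1}\setminus B(H)$, for as long as one exists. By Lemma 3.1, fewer than $s^2$ indices are added in each case. The two resulting cells are disjoint subsets of $V_h$. Since $V_h$ is clean, together they omit at most $2s^{-2}|V_h|$ of its points. The left sides of (3.2) for these two cells, with $h+1$ in place of $h$, therefore add up to at least the left side for $V_h$. So one continuation satisfies (3.2), and we adopt it. Its cell is large by (3.2) and has no heavy constraint, so it is clean.

Eventually $L$ consists of one leaf $P$. Let $x\in V_h\cap Z$. Starting at $u$ and passing to sons that contain $x$, we reach a leaf without meeting $\mathcal E$. No ancestor of $u$ is in $\mathcal E$, since $L\neq\emptyset$, so this leaf is $P$. Hence $V_h\cap Z\subseteq P\cap Z$.

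By (3.2), $|V_h\cap Z|\ge|V_h|/3+mM_1$. Since $V_h$ is clean, this set is not covered by $s$ constraints. By Lemma 3.2 it is not dominated. This is a contradiction. □

## 4. Exponential Growth under Both Tests

A dominance map may lead out of $\Omega$. To deal with this we add one assumption, which is automatic when $\Omega=X$.

(IV) If $x\in\Omega$, $y\in X\setminus\{x\}$ and $c(y)\le c(x)$, then there is $y'\in\Omega\setminus\{x\}$ such that every possible constraint violated by $y'$ is violated by $y$.

**Theorem 4.1.** Let $\Omega$, $s$ and $M$ be as in Section 3, and assume (I)–(IV). Let $\pi$ be the probability that some $x\in\Omega$ has $c(x)\ge f(P_0)$. With probability at least $1-\pi-4/|\Omega|-2s^{-5}$, every algorithm $A$ of complexity $s$ with $N=1$ satisfies
$$T(A)>\frac{|\Omega|}{4s^{14}mM}.$$

*Proof:* The claim is trivial if $\Omega$ is not large. Otherwise, by (3.1), $\Omega$ is clean with probability at least $1-2s^{-5}$. Fix a choice $y'(x,y)$ in (IV), and replace each $\varphi\in\Phi$ by the map $x\mapsto y'(x,\varphi(x))$ wherever this is defined. The new family is still independent of the constraints.

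If all points of $\Omega$ cost less than $f(P_0)$, then $P\cap\Omega\subseteq P^\circ$ for every $P$. The tree of $A$ then settles $\Omega$ with respect to the new family. Apply Theorem 3.3 with $Q_0=V_0=Z=\Omega$. □

Multiplying the bound by the stated probability gives a lower bound on the mean of $T(A)$, the quantity considered in [14]. In the examples below, $s=n^b$ for a fixed integer $b\ge3$, the constant $C$ is sufficiently large in terms of $b$ and $\varepsilon$, and $n\to\infty$.

**Example 4.1 (random clauses).** Let $X=\Omega=\{0,1\}^n$, with any cost function. Put
$$k=\lceil C\log n\rceil,\qquad m=n^32^k.$$
A constraint requires the sum of $k$ literals to be at least $1$. The literals are drawn independently and uniformly from the $2n$ expressions $x_j$ and $1-x_j$. For points $x,y$ at Hamming distance $d$,
$$m\Pr[x,y\in B]=n^3(1-d/n)^k. \tag{4.1}$$
This gives (I). It also gives (II), since $n^3(1-(1-1/n)^k)\ge n^2$.

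Given $0<\beta<1/2$, the right side of (4.1) is at most $s^{-13}$ for all $d\ge\beta n$ once $C$ is large. So (III) holds with $M$ the size of a Hamming ball of radius $\beta n$. Taking $\beta$ small, we obtain for any prescribed $\varepsilon>0$
$$\mu\le2^{\varepsilon n}. \tag{4.2}$$
The problem is feasible with probability at most $2^ne^{-n^3}$. Hence, with probability tending to one, $T(A)\ge2^{(1-\varepsilon)n}$ whenever $N=1$.

**Example 4.2 (set covering).** Let $n$ be even and $c(x)=\sum_jx_j$. Keep $k$ and $m$, but draw the literals from $x_1,\dots,x_n$ only. This is a set covering problem with unit costs, and it is always feasible. Let $\Omega$ consist of the points of cost $n/2$. Formula (4.1) remains valid on $\Omega$, so (I)–(III) and (4.2) hold as before.

A point of cost at most $n/2$ violates each constraint with probability at least $2^{-k}$. Thus $\pi\le2^ne^{-n^3}$. For (IV), choose $j$ with $x_j=1$ and $y_j=0$, and raise zero coordinates of $y$ other than $j$ until the cost is $n/2$.

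Since $|\Omega|\ge2^n/(n+1)$, every algorithm of complexity $n^b$ with $N=1$ has $T(A)\ge(2-\varepsilon)^n$, with probability tending to one. The base $2$ is optimal, by complete enumeration.

**Example 4.3 (linear incongruences).** Let $C\ge13b+2$, and let $q$ be a prime with $n^C\le q\le2n^C$. Let $X=\Omega=\mathbb F_q^n$, with any cost function, and let $m=n^2q$. A constraint has the form
$$a_1x_1+\dots+a_nx_n\not\equiv a_0\pmod q,$$
with independent uniform coefficients. One point violates it with probability $1/q$, and two distinct points both violate it with probability $1/q^2$. So (I)–(III) hold with $M=1$, and $\mu\le q^3$. The problem is feasible with probability at most $q^ne^{-n^2}$. With probability tending to one, $T(A)>q^{n-3}$ whenever $N=1$.

## 5. Stored Partial Assignments

We now allow any number of rounds and require each root $G_t$ to be a *subcube*, that is, a set obtained by fixing some variables. This describes algorithms that learn clauses from conflicts or from completed subtrees, with or without restarts. The other nodes of the trees remain arbitrary members of $\mathcal P$. For $a>0$ put
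$$\kappa(a)=\frac{3\cdot2^a-2}{2\cdot2^a-1}.$$

**Theorem 5.1.** Fix a positive integer $b$ and reals $a,\varepsilon>0$, and let $C$ be sufficiently large. For the problem of Example 4.1, with probability tending to one, every algorithm of complexity $n^b$ whose roots are subcubes satisfies
$$\sum_{t=1}^NT_t^{\,a}\ \ge\ 2^{-\varepsilon n}\kappa(a)^n .$$

*Proof:* Add all subcubes to $\mathcal P$, and use Section 3 with $s=n^{b+3}$. Put $r_0=\lceil n/\log n\rceil$ and $\nu=2^{r_0}\mu$. By (4.2), we may assume that $\mu\le2^{n/4}$ and $2\nu^a\le2^{\varepsilon n}$.

Let $R$ be a random subcube in which each variable, independently, is fixed to a uniform value with probability
$$\tau=\frac{2(2^a-1)}{3\cdot2^a-2}<\frac23 .$$
With probability tending to one, the instance has the following three properties.

(a) It is infeasible, and the conclusion of Theorem 3.3 holds.

(b) Every chain for a descent consisting of one subcube has length less than $r_0$.

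(c) The subcube $R$ is clean with probability at least $1/2$ over the choice of $R$.

For (b), the argument of Lemma 3.1 bounds the probability of failure by $3^n(2s^{-5})^{r_0}\le(3/16)^n$. For (c), the dimension of $R$ is at least $n/4$ with probability $1-o(1)$, and $R$ is then large. By (3.1), $R$ is clean with probability $1-o(1)$ over the joint choice of $R$ and the instance. Markov's inequality now gives (c).

Fix such an instance, an algorithm, and a clean $R$. Let $t$ be the first round for which $Q_0=G_t\cap R$ is not covered by at most $r_0$ constraints. Such a round exists, because $G_N\cap R=R$ is clean and $r_0<s^4$. The set $Q_0$ is a nonempty subcube.

Take a chain $H_0$ for $Q_0$ that cannot be extended, and put $V_0=Q_0\setminus B(H_0)$. By (b) and the choice of $t$, there is a point $x\in V_0$. In each clause of $H_0$ choose a literal that is true at $x$. Every point of $Q_0$ that agrees with $x$ on the chosen variables lies in $V_0$. Hence
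$$|V_0|\ge2^{-r_0}|Q_0|.$$

Inside $R$, each earlier root is covered by at most $r_0$ constraints. Inside $R$, each certificate of round $t$ is therefore covered by at most $r_0n^b\le s$ constraints. Since $P^\circ=P$ for an infeasible instance, the tree of round $t$ settles $V_0$.

If $V_0$ is large, it is clean, and Theorem 3.3 gives $|V_0|<\mu T_t$. If $V_0$ is not large, this inequality is trivial. We have shown that for every clean $R$ there is a round $t$ with
$$0<|G_t\cap R|<\nu T_t .$$

Let $\xi_t=|G_t\cap R|^{-a}$ if the intersection is nonempty, and $\xi_t=0$ otherwise. By (c),
$$\frac12\le\sum_t(\nu T_t)^a\,\mathbb E_R\,\xi_t .$$
The mean of $\xi_t$ is a product over the variables. A variable fixed in $G_t$ contributes $1-\tau/2$, and a free one contributes $\tau+(1-\tau)2^{-a}$. By the choice of $\tau$, both numbers equal $1/\kappa(a)$. Thus $\sum_tT_t^a\ge\kappa(a)^n/(2\nu^a)$. □

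**Corollary 5.2.** For every positive integer $b$ and every $0<\varepsilon<1$ there is $\delta>0$ with the following property. For the problem of Example 4.1 with $C$ sufficiently large, with probability tending to one, every algorithm $A$ of complexity $n^b$ whose roots are subcubes satisfies:

(a) $T(A)\ge(4/3-\varepsilon)^n$;

(b) $T(A)\ge(2-\varepsilon)^n$ if $N\le2^{\delta n}$;

(c) $N\ge(3/2-\varepsilon)^n$ if $T_t\le2^{\delta n}$ for all $t$.

*Proof:* For (a), take $a=1$. For (b), use $\sum_tT_t^a\le N\,T(A)^a$ and the fact that $\kappa(a)^{1/a}\to2$ as $a\to0$. For (c), use $\sum_tT_t^a\le N2^{a\delta n}$ and the fact that $\kappa(a)\to3/2$ as $a\to\infty$. In each case choose $a$ first, and then take $\delta$ and the error in Theorem 5.1 small enough. □

**Example 5.1 (substitution redundancy).** The proof system $\mathrm{SR}^-$ of Buss and Thapen [6] adds clauses to a set $\Gamma$ until the empty clause is present. It introduces no new variables and deletes no clauses. A clause $\gamma$ may be added in two cases:

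- unit propagation refutes $\Gamma\wedge\neg\gamma$;
- some substitution $\omega$ of literals or constants for variables makes $\gamma$ identically true, and unit propagation refutes $\Gamma\wedge\neg\gamma\wedge\neg(\gamma'|_\omega)$ for every $\gamma'\in\Gamma$.

Take $c=0$ and ignore tautological clauses. Each step is then a round whose tree is a single node, the subcube that falsifies $\gamma$. A refutation by unit propagation uses at most $n+1$ clauses, so the first case is an instance of (L). The second is an instance of (D), with $\varphi$ the map induced by $\omega$. Here $\varphi(x)\ne x$ because $\varphi(x)$ satisfies $\gamma$, and there are at most $(2n+2)^n$ such maps.

By Corollary 5.2(c), with probability tending to one, every $\mathrm{SR}^-$ refutation of the clauses of Example 4.1 has at least $(3/2-\varepsilon)^n$ steps.

We do not know whether the base $4/3$ in Corollary 5.2(a) can be raised to $2$. For the problem of Example 4.3 the corresponding gap can be closed.

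## 6. Stored Affine Subspaces

In Example 4.3 we allow each root to be an affine subspace of $\mathbb F_q^n$. This includes partial assignments, and also partial problems that fix the values of arbitrary linear forms. The proof uses the fact that the set $Z$ in Theorem 3.3 needs no short description.

**Theorem 6.1.** For the problem of Example 4.3, with probability tending to one, every algorithm $A$ of complexity $n^b$ whose roots are affine subspaces satisfies
$$T(A)\ \ge\ q^{-3}\Bigl(\frac q{4n}\Bigr)^n ,$$
whatever the number of rounds. In particular, if also $C>1/\varepsilon$, then $T(A)\ge q^{(1-\varepsilon)n}$ for large $n$.

*Proof:* With probability tending to one, the instance is infeasible, every $B_i$ is a hyperplane, and the conclusion of Theorem 3.3 holds. Put $d=\lfloor q/4\rfloor$, and suppose that $\mu T(A)\le\binom{n+d}n$.

Let $W$ be the union of the roots $G_t$ with $|G_t|<\mu T_t$. Then $|W|<\binom{n+d}n$, and this binomial coefficient is the number of monomials of degree at most $d$. Hence some nonzero polynomial $p$ of degree at most $d$ vanishes on $W$. Let $Z=\{x:p(x)\ne0\}$.

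By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $d$ over $\mathbb F_q$ vanishes on at most a fraction $d/q$ of all points. So $Z$ is nonempty. Applying the lemma to restrictions of $p$, we see that an affine subspace that meets $Z$ has at least three quarters of its points in $Z$.

Let $t$ be the first round for which $G_t$ meets $Z$ and is contained in no $B_i$. Such a round exists, since $G_N=X$. As $G_t\not\subseteq W$,
$$|G_t|\ge\mu T_t . \tag{6.1}$$
Thus $G_t$ is large. Each $B_i$ contains at most a fraction $1/q<s^{-4}$ of it, so $G_t$ is clean.

Every earlier root either misses $Z$ or lies in a single $B_i$. Inside $Z$, each certificate of round $t$ is therefore covered by at most $s$ constraints, and the tree of that round settles $G_t\cap Z$. Theorem 3.3 with $Q_0=V_0=G_t$ gives $T_t>|G_t|/\mu$, contrary to (6.1).

Consequently $\mu T(A)>\binom{n+d}n\ge\bigl((n+d)/n\bigr)^n\ge\bigl(q/(4n)\bigr)^n$. Since $\mu\le q^3$, the theorem follows. □

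Complete enumeration has $q^n$ leaves. For this problem, then, adaptive decompositions and tests of complexity $n^b$, together with an unlimited store of affine subspaces, save at most a fraction $1/C+o(1)$ of the exponent.
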